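\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\vv{{\bf v}}
\def\uu{{\bf u}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\q{{\bf q}}
\def\bb{{\bf b}}
\def\1{{\bf 1}}
\def\xt{\tilde{\x}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exponentially large worst-case errors of signed SOCP algorithms with a small radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We consider noisy under-determined linear systems with nonnegative sparse solutions and their recovery by the signed SOCP (second order cone programming) algorithm. The matrix is Gaussian of size $\alpha n\times n$, the noise is Gaussian with variance $\sigma^2$, and the SOCP's radius is $\tau\sigma\sqrt n$. Stojnic \cite{PrDep} computed the error for fixed unknown vectors below the signed $\ell_1$ threshold. In that analysis the program is either infeasible or accurate to within a constant times $\sigma$. We ask whether this holds \emph{simultaneously} for all nonnegative vectors supported in a fixed set of size $\beta n$. Below the threshold it does if $\alpha>\frac{1+\beta}{2}$ or $\tau^2>\alpha-\frac12$. If instead $\frac12<\alpha<\frac{1+\beta}{2}$ and $\tau$ is smaller than an explicit positive constant, we prove that the largest error among feasible instances is $e^{\Theta(n)}\sigma$ with probability tending to one. In the same regime, every norm from a large constant times $\sigma$ up to $e^{cn}\sigma$ is attained by a vector on whose entire support the SOCP's output vanishes. These vectors depend on the matrix and on the noise. The regime includes the radius that is optimal in Stojnic's generic analysis whenever $\alpha$ is sufficiently close to a threshold value larger than $\frac12$.

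\vspace*{0.25in} \noindent {\bf Index Terms: Noisy systems of linear equations; SOCP; nonnegative $\ell_1$-optimization; lower bounds; compressed sensing}.

\section{Introduction}
\label{sec:intro}

Sparse solutions of under-determined linear systems can often be found through convex optimization \cite{CRT}, and fewer equations are needed if their signs are known in advance \cite{DT05}. In this paper we study the noisy version of the problem with known signs. One observes
\begin{equation}
\y=A\xt+\vv, \label{eq:system}
\end{equation}
where $A$ is an $m\times n$ matrix, $\xt$ is nonnegative with at most $k$ nonzero components, and $\vv$ is noise. We work in the linear regime, $m/n\to\alpha\in(0,1)$ and $k/n\to\beta\in(0,1)$. The entries of $A$ are i.i.d. standard normals, and $\vv$ is an independent vector of i.i.d. zero-mean Gaussians with variance $\sigma^2$. The algorithm of interest is the \emph{signed} SOCP with radius $r$,
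\begin{eqnarray}
\min_{\x} & & \|\x\|_1\nonumber \\
\mbox{subject to} & & \|\y-A\x\|_2\leq r,\quad \x\geq 0. \label{eq:socp}
\end{eqnarray}

For a fixed $\xt$ the performance of (\ref{eq:socp}) is well understood. Let $\alpha_w^+=\alpha_w^+(\beta)$ be the noiseless recovery threshold and assume $\alpha>\alpha_w^+$, in which case $(\alpha,\beta)$ is said to lie below the threshold. Stojnic \cite{GenSocp} showed that the so-called generic error is smallest for
\begin{equation}
r^{(opt)}=\sigma\sqrt{(\alpha-\alpha_w^+)n},\quad\mbox{where it equals } \rho\sigma \mbox{ with } \rho=\sqrt{\frac{\alpha_w^+}{\alpha-\alpha_w^+}}. \label{eq:ropt}
\end{equation}
This radius is smaller than the norm of the noise, so $\xt$ itself is not a feasible point. In \cite{PrDep} he went on to compute the error for vectors whose nonzero components share a magnitude $x_{mag}$. The resulting curves level off at $\rho\sigma$ as $x_{mag}$ grows. He also found that for $\alpha>\frac12$ there can be a \emph{feasibility breaking point}, a value of $x_{mag}$ under which (\ref{eq:socp}) has no feasible point. The picture that emerges is a dichotomy: the algorithm either reports infeasibility or returns a vector within $O(\sigma)$ of $\xt$.

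These results fix $\xt$ before $A$ and $\vv$ are drawn, as do the precise analyses of the LASSO in \cite{DMM,BM,OTH,MM}. Without noise the order is immaterial, because success depends only on the support. It is natural to ask for the same uniformity in the presence of noise. Indeed, \cite[eq. (8)]{GenSocp} formulates its goal (there for unknown signs) with the maximum over $\xt$ inside the probability.

The available uniform guarantees suggest that at most a constant factor should be lost. If $r\geq\|\vv\|_2$, the descent cone bound of \cite{CRPW} covers all vectors with a given support and signs. For Gaussian matrices and no sign constraints, the quotient property shows that underestimating the noise is harmless \cite{Woj,BA}. Nonnegative least squares needs no estimate of the noise at all, under suitable conditions on $A$ \cite{SH,KJ}. The known negative results are of a different kind. The residual-constrained program can lose a power of the dimension in the very sparse regime \cite{BPY}, and a smaller convex constraint set can increase the risk of least squares \cite{AlG}.

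We show that the dichotomy cannot in general be made uniform. Fix a set $T$ of $k$ locations, let $r=\tau\sigma\sqrt n$, and consider the largest error over all nonnegative $\xt$ supported in $T$ for which (\ref{eq:socp}) is feasible. Below the threshold this error is $O(\sigma)$ if $\alpha>\frac{1+\beta}2$ or $\tau^2>\alpha-\frac12$, and it is always $O(e^n\sigma)$ (Theorem \ref{thm:upper}). Our main result, Theorem \ref{thm:main}, shows that it is at least $e^{cn}\sigma$ with probability tending to one when
\begin{equation}
\frac12<\alpha<\frac{1+\beta}{2} \label{eq:strip}
\end{equation}
and $\tau$ is smaller than an explicit constant $\tau_*(\alpha,\beta)>0$. Thus, below the threshold and away from its two boundary lines, the strip (\ref{eq:strip}) is exactly the region in which some radius makes the uniform error unbounded.

The bad vector can be taken from the equal magnitude class of \cite{PrDep}. The bound holds for every feasible point, so no other objective in (\ref{eq:socp}) would help. If unequal magnitudes are allowed, failure already occurs at a constant signal-to-noise ratio, with an output that is zero on the whole support of $\xt$. The case $\alpha=0.7$, $\beta=0.5$, $r=r^{(opt)}$ is one example covered by the theorem. Our vectors depend on $A$ and $\vv$, so they do not contradict the fixed-vector statements of \cite{PrDep,GenSocp}. For $r=0$ a vector that fails with probability nearly $\frac12$ can be chosen from $A$ alone (Theorem \ref{thm:oblivious}).

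Gaussian matrices are known to have exponentially ill-conditioned square submatrices, and Shmalo \cite{Shmalo} recently determined the exact rate. That fact alone does not produce a large error, since it also holds in all the stable scenarios above. We need an almost singular configuration that respects all sign constraints outside $T$, and whose bad direction has a constant correlation with the given noise. Our tools are Gordon's inequality, conic integral geometry, and a Gaussian parametrization of the null space (a form of Gale duality, see e.g. \cite{Kab}). They enter a second moment argument of the kind used for number partitioning in \cite{KKLO}.

The rest of the paper is organized as follows. Section \ref{sec:upper} defines the uniform error and bounds it from above. Section \ref{sec:lower} constructs the hard instances and evaluates the result in a few concrete cases. Section \ref{sec:discuss} discusses what remains open.

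\section{SOCP's uniform performance -- upper bounds} \label{sec:upper}

\subsection{Basic properties of the signed SOCP} \label{sec:basic}

The statistical assumptions of Section \ref{sec:intro} hold throughout the paper, $n$ is large, and $r=\tau\sigma\sqrt n$ for a constant $\tau\geq0$. The problem is homogeneous, so we set $\sigma=1$ in all derivations. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\sigma$ and may change from line to line. Overwhelming probability means probability at least $1-e^{-cn}$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\w=\w_+-\w_-$ for the decomposition into positive and negative parts, and $\1_S$ for the indicator vector of a set $S$.

Fix $T\subset\{1,\dots,n\}$ with $|T|=k$. As in \cite{PrDep}, the unknown vectors range over
\[
{\cal X}=\{\xt\in\R^n:\ \xt_i\geq0 \mbox{ for } i\in T,\ \xt_i=0 \mbox{ for } i\notin T\}.
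\]
In terms of the error vector $\w=\x-\xt$, problem (\ref{eq:socp}) becomes
\begin{eqnarray}
\min_{\w} & & \1^T\w\nonumber \\
\mbox{subject to} & & \|A\w-\vv\|_2\leq r,\quad \w\geq -\xt. \label{eq:socpw}
\end{eqnarray}
We call a feasible point of (\ref{eq:socpw}) \emph{admissible} for $\xt$.

Almost surely the solution is unique for all feasible $\xt$ at once. Two solutions of (\ref{eq:socp}) must have the same image $\y'$ under $A$, since otherwise their midpoint would satisfy the norm constraint strictly and could be shrunk. Hence both solve the linear program $\min\{\1^T\x:A\x=\y',\x\geq0\}$, and both are supported on $\{i:(A^T\uu)_i=1\}$ for a dual solution $\uu$. Almost surely no $m+1$ columns of $A$ lie on an affine hyperplane and any $m$ columns are linearly independent, so the two solutions coincide. We denote the solution of (\ref{eq:socpw}) by $\w_{socp+}(\xt)$ and define the \emph{uniform error}
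\begin{equation}
{\cal E}=\sup\{\|\w_{socp+}(\xt)\|_2:\ \xt\in{\cal X},\ \mbox{(\ref{eq:socpw}) is feasible}\}. \label{eq:defE}
\end{equation}

With $g$ a standard normal, the threshold is
\begin{equation}
\alpha_w^+=\min_{\lambda\geq0}\left(\beta(1+\lambda^2)+(1-\beta)E(g-\lambda)_+^2\right). \label{eq:fund}
\end{equation}
At the minimizer, $\alpha_w^+=1-(1-\beta)\Phi(\lambda)$ and $(1-\beta)\phi(\lambda)=\lambda\alpha_w^+$, which is the signed fundamental characterization used in \cite{PrDep}. In particular $\lambda>0$ and $\alpha_w^+<\frac{1+\beta}2$.

With overwhelming probability $\|A\|\leq3\sqrt n$ and $\|\vv\|_2\leq\sqrt n$. On this event
\begin{equation}
\|A\w\|_2\leq(1+\tau)\sqrt n\quad\mbox{for every admissible }\w. \label{eq:Aw}
\end{equation}

For a set $U$ of unit vectors let $\omega(U)=E\sup_{\uu\in U}\g^T\uu$, where $\g$ is a standard Gaussian vector. For a cone $K$, let $\omega(K)$ be the same quantity for its unit vectors. We will use Gordon's inequality, combined with Gaussian concentration, in the following form.

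\begin{theorem}(\cite{Gordon} --- Gordon's inequality)
Let $G$ be a matrix of i.i.d. standard normals and let $U$ and $V$ be nonempty sets of unit vectors of matching dimensions. Then for every $t>0$,
\[
P\Big(\inf_{\uu\in U}\sup_{\w\in V}\uu^TG\w\geq\omega(V)-\omega(U)-t\Big)\geq1-e^{-t^2/2}.
\]
\label{thm:gordon}
\end{theorem}

The next lemma collects two standard consequences.

\begin{lemma}
Let $K\subset\R^n$ be a deterministic closed convex cone.
\begin{enumerate}
\item[(a)] If $\limsup\omega(K)/\sqrt n<\sqrt\alpha$, then with overwhelming probability $\|A\w\|_2\geq c\sqrt n\|\w\|_2$ for all $\w\in K$.
\item[(b)] If $\omega(K)/\sqrt n\to\sqrt\kappa$ and $\tau^2>\alpha-\kappa$, then with overwhelming probability some $\w\in K$ satisfies $\|\w\|_2\leq C$ and $\|A\w-\vv\|_2\leq r$.
\end{enumerate}
\label{lem:cone}
\end{lemma}
\begin{proof}
For (a), apply Theorem \ref{thm:gordon} to $A^T$, with $U$ the unit vectors of $K$ and $V$ the whole sphere.

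For (b), the supremum of $t\sqrt\kappa-\sqrt{\alpha(1+t^2)}$ over $t>0$ is $-\sqrt{\alpha-\kappa}$ if $\alpha\geq\kappa$ and is $+\infty$ otherwise. Fix a $t$ at which this function exceeds $-\tau$. Apply Theorem \ref{thm:gordon} to $[A,-\vv]$, with $U$ the whole sphere and $V=\{(\w,1)/\sqrt{1+t^2}:\w\in K,\|\w\|_2=t\}$. With overwhelming probability, for every unit $\uu$ there is a $\w\in K$ of norm $t$ with $\uu^T(A\w-\vv)>-r$. Hence no hyperplane strictly separates the compact convex set $\{A\w-\vv:\w\in K,\|\w\|_2\leq t\}$ from the centered ball of radius $r$, and the two sets meet.
\end{proof}

We apply the lemma to three cones,
\[
K_0=\{\w:\w\geq0\},\qquad K_1=\{\w:\w_{T^c}\geq0\},\qquad K_2=\{\w\in K_1:\1^T\w\leq0\}.
\]
By the law of large numbers $\omega(K_0)^2/n\to\frac12$ and $\omega(K_1)^2/n\to\frac{1+\beta}2$. These are the classical orthant thresholds of \cite{Wendel,DT10}. For $\w\in K_2$ and $\lambda\geq0$ we have $\g^T\w\leq(\g-\lambda\1)^T\w$. Maximizing the right-hand side over the unit vectors of $K_1$ gives $\limsup\omega(K_2)^2/n\leq\alpha_w^+$.

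\subsection{Bounding the uniform error} \label{sec:stable}

In this subsection $\alpha>\alpha_w^+$. We first show that the solution is never much longer than any other admissible vector. Let $\w$ solve (\ref{eq:socpw}), let $\w^{(0)}$ be admissible for the same $\xt$, and set $a=(\1^T\w)_+/k$. Then $\w-a\1_T\in K_2$. Since $\1^T\w\leq\1^T\w^{(0)}$, we also have $\|a\1_T\|_2\leq\sqrt{n/k}\,\|\w^{(0)}\|_2$. Lemma \ref{lem:cone}(a) and (\ref{eq:Aw}) give $c\|\w-a\1_T\|_2\leq1+\tau+3\|a\1_T\|_2$. Therefore, with overwhelming probability,
\begin{equation}
\|\w_{socp+}(\xt)\|_2\leq C(1+\|\w^{(0)}\|_2)\quad\mbox{for all }\xt\in{\cal X}\mbox{ and all }\w^{(0)}\mbox{ admissible for }\xt. \label{eq:compare}
\end{equation}

\textbf{\underline{\emph{1) $\tau^2>\alpha-\frac12$}}}

Lemma \ref{lem:cone}(b) applied to $K_0$ gives a bounded $\w^{(0)}\geq0$ that satisfies the norm constraint. It is admissible for every $\xt$, so (\ref{eq:compare}) gives ${\cal E}\leq C$.

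\textbf{\underline{\emph{2) $\alpha>\frac{1+\beta}2$}}}

Every admissible vector lies in $K_1$. Lemma \ref{lem:cone}(a) applied to $K_1$ and (\ref{eq:Aw}) give ${\cal E}\leq C$.

\textbf{\underline{\emph{3) Any $\alpha>\alpha_w^+$ and any $\tau$}}}

The smallest singular value of an $m\times m$ Gaussian matrix is at most $t$ with probability $O(t\sqrt m)$ \cite{Edelman}. There are fewer than $2^n$ such submatrices of $A$. So with overwhelming probability all of them have smallest singular value at least $\sqrt n\,e^{-n}$.

Let $\w$ be admissible, fix a closed orthant that contains it, and consider the polyhedron of all $\w'$ in that orthant with $A\w'=A\w$. Its vertices have at most $m$ nonzero components, so by (\ref{eq:Aw}) their norms are at most $(1+\tau)e^n$. We can write $\w=\w^{(0)}+\w^{(1)}$, where $\w^{(0)}$ is a convex combination of vertices and $\w^{(1)}$ lies in the same orthant. Each $\w^{(0)}_i$ lies between $0$ and $\w_i$, so $\w^{(0)}$ is admissible. Now (\ref{eq:compare}) gives ${\cal E}\leq Ce^n$.

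\begin{theorem}(Uniform error --- upper bounds)
Let $A$ and $\vv$ be Gaussian as in Section \ref{sec:intro}, let $\alpha_w^+<\alpha<1$, and let $r=\tau\sigma\sqrt n$ with $\tau\geq0$. Then ${\cal E}\leq Ce^n\sigma$ with overwhelming probability. If in addition $\alpha>\frac{1+\beta}2$ or $\tau^2>\alpha-\frac12$, then ${\cal E}\leq C\sigma$ with overwhelming probability. The last condition holds for every $\tau$ when $\alpha<\frac12$.
\label{thm:upper}
\end{theorem}
\begin{proof}
This is the content of parts 1), 2), and 3) above.
\end{proof}

\section{SOCP's uniform performance -- lower bounds} \label{sec:lower}

Throughout this section $(\alpha,\beta)$ lies in the strip (\ref{eq:strip}). Set $d=n-m$. Then $n-k<2d<n$, and both gaps are linear in $n$. Let $B$ be an $n\times d$ matrix of i.i.d. standard normals with rows $\bb_1,\dots,\bb_n$. Its range will later be the null space of $A$.

The plan is to choose a set $I\supset T^c$ of about $2d$ locations on which $\xt$ vanishes. The inequalities $\bb_i^T\xi>0$, $i\in I$, will have a solution, which makes (\ref{eq:socp}) feasible. They will be exponentially close to having none, which forces every admissible vector to be long.

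\subsection{Basic properties of random cones} \label{sec:cones}

A polyhedral cone $K\subset\R^d$ has intrinsic volumes $v_0(K),\dots,v_d(K)$. They are nonnegative and sum to one, and $v_d(\R^d)=1$. We set $v_p=0$ for $p>d$. We write $K^\circ$ for the polar cone and $\chi_p$ for the norm of a standard Gaussian vector in $\R^p$.

\begin{theorem}(\cite[Proposition 3.3]{MT}, \cite[Section 5]{AL} --- Steiner and kinematic formulas)
Let $K\subset\R^d$ be a polyhedral cone, let $\bb$ be a standard Gaussian vector, and let $H$ be a uniformly random closed half-space whose boundary contains the origin. Then for $\zeta>0$,
\[
P(0<\dist(\bb,K)\leq\zeta)=\sum_{p\geq1}v_p(K^\circ)P(\chi_p\leq\zeta),
\]
and $Ev_p(K\cap H)=\frac12(v_p(K)+v_{p+1}(K))$ for every $p\geq1$.
\label{thm:steiner}
\end{theorem}

Set $f_p(\zeta)=P(\chi_p\leq\zeta)$ and $F(\zeta)=\sum_{p\geq1}f_p(\zeta)$. For $0<\zeta\leq\frac12$ we have $\zeta/2\leq f_1\leq0.8\zeta$ and $f_p\leq f_1^p$, so
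\begin{equation}
\zeta/2\leq F(\zeta)\leq2\zeta,\qquad f_1(\zeta)\geq(1-\zeta)F(\zeta). \label{eq:F}
\end{equation}
The following lemma describes what happens when Gaussian generators are added to a cone one at a time. What matters for us is that the upper bound in (b) holds for every initial cone, and that (c) matches it including the constant.

\begin{lemma}
Let $K\subset\R^d$ be a fixed polyhedral cone. Let $K^{(j)}$ be generated by $K$ and $j$ independent standard Gaussian vectors, and let $\bb$ be one more such vector. For $0<\zeta\leq\frac12$ set $\pi_j(K,\zeta)=P(0<\dist(\bb,K^{(j)})\leq\zeta)$. Then
\begin{enumerate}
\item[(a)] $\pi_j(K,\zeta)\leq F(\zeta)/\sqrt j$ for $j\geq1$;
\item[(b)] $\sum_{j\geq0}\pi_j(K,\zeta)\leq2F(\zeta)$;
\item[(c)] $\sum_{j=2d-M}^{2d+M-1}\pi_j(\{0\},\zeta)\geq2f_1(\zeta)(1-2e^{-M^2/(2n)})$ for integers $1\leq M\leq\min(d,n-2d)$.
\end{enumerate}
\label{lem:renewal}
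\end{lemma}
\begin{proof}
The polar of $K^{(j)}$ is the intersection of $K^\circ$ with $j$ independent uniform half-spaces. Let $N_j$ be binomial with parameters $j$ and $\frac12$. Repeated use of Theorem \ref{thm:steiner} gives
\[
\pi_j(K,\zeta)=\sum_{p\geq1}f_p(\zeta)\sum_{i\geq0}v_{p+i}(K^\circ)P(N_j=i).
\]
Part (a) follows from $P(N_j=i)\leq1/\sqrt j$. Next,
\[
P(N_j=i)=2\big(P(N_{j+1}>i)-P(N_j>i)\big),
\]
so $\sum_jP(N_j=i)=2$ for every $i\geq0$, which gives (b). For (c), $K^\circ=\R^d$, and we keep only the term $p=1$, $i=d-1$. The sum over $j$ telescopes to $2f_1(\zeta)(P(N_{2d+M}\geq d)-P(N_{2d-M}\geq d))$, and Hoeffding's inequality completes the proof.
\end{proof}

From now on $M=\lceil\sqrt n\log n\rceil$. Call $\q$ a \emph{near dependence on $I$} if
\[
\q\geq0,\qquad \q_{I^c}=0,\qquad \|\q\|_2=1,\qquad \|B^T\q\|_2\leq1.
\]
When $|I|$ is close to $2d$, every near dependence resembles the positive part of a Gaussian vector.

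\begin{lemma}
For every $\eta\in(0,1)$ there is a $c_1>0$ such that the following holds. Let $D\subset I$ be fixed sets with $||I|-2d|\leq M$ and $|D|\geq\eta n$, and let $\h$ be a fixed vector with $\|\h\|_2\leq2\sqrt n$. Each of the following statements has probability at least $1-e^{-c_1n}$.
\begin{enumerate}
\item[(a)] Every near dependence $\q$ on $I$ has $\q_i\geq\frac1{2\sqrt n}$ for at least $|D|/20$ indices $i\in D$.
\item[(b)] Every near dependence $\q$ on $I$ satisfies $\big|\q^T\h-\frac1{\sqrt{2\pi d}}\sum_{i\in I}\h_i\big|\leq\eta\sqrt n$.
\end{enumerate}
\label{lem:profile}
\end{lemma}
\begin{proof}
Let $Q$ be the set of nonnegative unit vectors supported in $I$ that violate the conclusion in question. We may assume that it is nonempty. Let $\g$ be a standard Gaussian vector on $I$ and set $\hat\g=\g_+/\|\g_+\|_2$. We claim that $\dist(\hat\g,Q)\geq\eta/7$ with probability $1-o(1)$. The limits below follow from Chebyshev's inequality and are uniform in $I$, $D$, and $\h$. In particular $\|\g_+\|_2^2/d\to1$ in probability.

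In case (a), since $P(g\geq1)>0.15$ and $d<n/2$, with probability $1-o(1)$ at least $0.15|D|$ indices of $D$ have $\hat\g_i\geq1/\sqrt n$. Any $\q\in Q$ then differs from $\hat\g$ by at least $\frac1{2\sqrt n}$ in at least $0.1|D|$ components, so $\|\q-\hat\g\|_2^2\geq\eta/40$.

In case (b), $\g_+^T\h$ has mean $\sum_{i\in I}\h_i/\sqrt{2\pi}$ and variance at most $4n$. So with probability $1-o(1)$ the vector $\hat\g$ satisfies the inequality in (b) with $\eta/2$ in place of $\eta$. Then $\|\q-\hat\g\|_2\geq\eta/4$ for all $\q\in Q$. This proves the claim.

For $\q\in Q$ we have $\g^T\q\leq\g_+^T\q=\|\g_+\|_2(1-\frac12\|\q-\hat\g\|_2^2)$. Using the Cauchy--Schwarz inequality on the exceptional event, we get $\omega(Q)\leq(1-\eta^2/98+o(1))\sqrt d$. Theorem \ref{thm:gordon}, with $U=Q$ and $V$ the unit sphere of $\R^d$, now gives $\inf_{\q\in Q}\|B^T\q\|_2\geq\eta^2\sqrt d/200>1$ with overwhelming probability.
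\end{proof}

\subsection{Barely feasible sign constraints} \label{sec:thin}

For $i\in I$ define
\[
\delta_i(I)=\dist\big(-\bb_i,\ \cone\{\bb_l:l\in I\setminus\{i\}\}\big).
\]
Almost surely any $d$ rows of $B$ are linearly independent. We record two deterministic consequences of having $0<\delta_\ell(I)\leq\zeta$ for a single index $\ell\in I$.

First, no nonzero $\q\geq0$ supported in $I$ satisfies $B^T\q=0$. If such a $\q$ had $\q_\ell>0$, then $\delta_\ell(I)=0$. If it had $\q_\ell=0$, it would have more than $d$ positive components, the corresponding rows would generate all of $\R^d$ as a cone, and again $\delta_\ell(I)=0$. Together with Gordan's theorem of the alternative, this gives
\begin{equation}
\delta_i(I)>0\mbox{ for all }i\in I,\qquad\mbox{and some }\xi\mbox{ satisfies }\bb_i^T\xi>0\mbox{ for all }i\in I. \label{eq:fact1}
\end{equation}
Second, take the coefficients of the point of the cone nearest to $-\bb_\ell$, append the coefficient $1$ at location $\ell$, and normalize. The result is a unit vector $\q\geq0$ supported in $I$ with
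\begin{equation}
\|B^T\q\|_2\leq\zeta,\qquad\mbox{and hence}\quad\delta_i(I)\leq\zeta/\q_i\ \mbox{ whenever }\q_i>0. \label{eq:fact2}
\end{equation}

\begin{lemma}
Fix $0<\epsilon<\min(\frac{2\alpha-1}3,1-\alpha)$ and set $L=\lfloor\epsilon n\rfloor$. Let $I_0$ be a fixed set of $2d-L-M$ indices and let $\h$ be a fixed vector with $\|\h\|_2\leq2\sqrt n$. With probability $1-O(n^{-1/3})$ there are a set $I\supset I_0$ with $|I\setminus I_0|\leq L+2M$, a vector $\xi$, and a unit vector $\q\geq0$ supported in $I$ such that
\begin{equation}
\bb_i^T\xi>0\mbox{ for all }i\in I,\qquad\|B^T\q\|_2\leq e^{-c_0n},\qquad\Big|\q^T\h-\frac1{\sqrt{2\pi d}}\sum_{i\in I}\h_i\Big|\leq\epsilon\sqrt n. \label{eq:thin}
\end{equation}
Here $c_0>0$ and the implied constant depend only on $\alpha$ and $\epsilon$.
\label{lem:thin}
\end{lemma}
\begin{proof}
Let $c_1$ be given by Lemma \ref{lem:profile} with $\eta=\epsilon/5$. Set $c_0=\min(c_1/3,\epsilon/20)$, $\zeta=e^{-c_0n}$, and $F=F(\zeta)$.

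\underline{\emph{a) The candidates.}} There are at least $4L$ indices outside $I_0$. From them we select, all mutually disjoint, $L$ pairs, $J=\lfloor L/(2M)\rfloor$ ordered lists of length $2M$, and a set $Z$ of size $L$. A word $s\in\{0,1\}^L$ chooses one index from each pair, and we call the chosen set $P_s$. Let $R_{a,j}$ consist of the first $j$ entries of the $a$-th list.

By the Gilbert--Varshamov bound there are at least $e^{L/8}$ words at mutual Hamming distance at least $L/4$. Let ${\cal S}$ consist of $\lceil\zeta^{-2}\rceil$ of them. For $\gamma=(s,a,\ell)\in{\cal S}\times\{1,\dots,J\}\times Z$ and $0\leq j<2M$ define
\[
I_{\gamma,j}=I_0\cup P_s\cup R_{a,j}\cup\{\ell\},\qquad\Omega_{\gamma,j}=\{0<\delta_\ell(I_{\gamma,j})\leq\zeta\}.
\]
Note that $|I_{\gamma,j}|=2d-M+j+1$. Let $X_\gamma$ be the number of $j$ for which $\Omega_{\gamma,j}$ occurs, and let $X$ be the average of $X_\gamma$ over all $\gamma$. Lemma \ref{lem:renewal}(b), Lemma \ref{lem:renewal}(c), and (\ref{eq:F}) give
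\begin{equation}
2F(1-O(1/n))\leq EX_\gamma\leq2F. \label{eq:first}
\end{equation}

\underline{\emph{b) The second moment.}} Consider $\gamma=(s,a,\ell)$ and $\gamma'=(s',a',\ell')$. If $s\neq s'$, set $D=P_{s'}\setminus P_s$. Then $|D|\geq L/4$, and $X_\gamma$ does not depend on the rows in $D$. Every pair falls into at least one of four cases.

\emph{Case 1: $a\neq a'$ and $\ell\neq\ell'$.} Condition on all rows except $\bb_{\ell'}$ and those in list $a'$. This determines $X_\gamma$. By Lemma \ref{lem:renewal}(b) the conditional mean of $X_{\gamma'}$ is at most $2F$. Hence $EX_\gamma X_{\gamma'}\leq4F^2$.

\emph{Case 2: $s\neq s'$, $a=a'$, and $\ell\neq\ell'$.} Condition on all rows outside $D\cup\{\ell'\}$, which again determines $X_\gamma$. By Lemma \ref{lem:renewal}(a) each $\Omega_{\gamma',j}$ has conditional probability at most $F/\sqrt{|D|}$. Hence $EX_\gamma X_{\gamma'}=O(F^2M/\sqrt n)$. These pairs form a fraction at most $1/J=O(M/n)$ of all pairs.

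\emph{Case 3: $s\neq s'$ and $\ell=\ell'$.} Here the two candidates share their last row, so we transfer its role to the rows in $D$. Let $G_j$ be the event in Lemma \ref{lem:profile}(a) for the sets $D\subset I_{\gamma',j}$. On $\Omega_{\gamma',j}\cap G_j$, (\ref{eq:fact1}) and (\ref{eq:fact2}) show that at least $|D|/20$ indices $i\in D$ satisfy
\begin{equation}
0<\delta_i(I_{\gamma',j})\leq2\zeta\sqrt n. \label{eq:witness}
\end{equation}
Condition on all rows outside $D$. For a given $i\in D$, Lemma \ref{lem:renewal}(a) bounds the conditional probability of (\ref{eq:witness}) by $F(2\zeta\sqrt n)/\sqrt{|D|-1}$, which is $O(F)$ by (\ref{eq:F}). By Markov's inequality the conditional probability of $\Omega_{\gamma',j}\cap G_j$ is also $O(F)$. Since $X_\gamma\leq2M$,
\[
EX_\gamma X_{\gamma'}\leq O(MF^2)+4M^2e^{-c_1n}=O(MF^2),
\]
where we used $e^{-c_1n}\leq\zeta^3$. These pairs form a fraction at most $1/L$.

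\emph{Case 4: $s=s'$.} Here $EX_\gamma X_{\gamma'}\leq2M\,EX_\gamma\leq4MF$, and these pairs form a fraction at most $\zeta^2$.

Adding the four contributions we obtain
\begin{equation}
EX^2\leq4F^2\left(1+O\Big(\frac{M^2}{n^{3/2}}+\frac Mn+M\zeta\Big)\right)=4F^2(1+O(n^{-1/3})). \label{eq:second}
\end{equation}

\underline{\emph{c) Conclusion.}} By (\ref{eq:first}), (\ref{eq:second}), and Chebyshev's inequality, $P(X=0)=O(n^{-1/3})$. If $X>0$, some $\Omega_{\gamma,j}$ occurs. For $I=I_{\gamma,j}$, (\ref{eq:fact1}) and (\ref{eq:fact2}) give the first two statements in (\ref{eq:thin}). There are at most $2n^2\zeta^{-2}$ sets $I_{\gamma,j}$, so Lemma \ref{lem:profile}(b) holds for all of them outside an event of probability $2n^2\zeta$. This gives the third statement.
\end{proof}

\subsection{Problem instances with a large error} \label{sec:instances}

We now return to (\ref{eq:socp}). Set
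\begin{equation}
\theta=\Phi^{-1}\Big(\frac{1+\beta-2\alpha}\beta\Big),\qquad t_*=\frac{\beta\phi(\theta)}{\sqrt{2\pi}\,(1-\alpha)},\qquad\tau_*=t_*\sqrt{\frac{1-\alpha}{1+t_*^2}}. \label{eq:taustar}
\end{equation}
The argument of $\Phi^{-1}$ lies in $(0,1)$ exactly in the strip (\ref{eq:strip}), so $\tau_*$ is positive and continuous there. We assume $\tau<\tau_*$ and split the construction into four parts.

\textbf{\underline{\emph{1) Parametrizing the exact fits of the noise}}}

The $m\times(n+1)$ matrix $\bar A=[A,-\vv]$ has i.i.d. standard normal entries. Write its polar decomposition as $\bar A=\Sigma^{1/2}O^T$. The Wishart matrix $\Sigma=\bar A\bar A^T$ is independent of $O$, which is uniform among matrices with $m$ orthonormal columns. Consider also
\[
\bar B=\begin{bmatrix}B&\h\\0&\chi\end{bmatrix},
\]
where $B$ is as above, $\h\in\R^n$ is standard Gaussian, $\chi$ is distributed as $\chi_{d+1}$, and the three are independent. This is the law of an $(n+1)\times(d+1)$ Gaussian matrix after a right rotation that aligns its last row with the last axis. The range of $\bar B$ is therefore a uniform subspace of dimension $d+1$, as is $\ker\bar A=\ker O^T$. We may thus couple the two matrices so that these subspaces coincide and $\Sigma$ is independent of $(O,\bar B)$. Then
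\begin{equation}
AB=0,\qquad A\h=\chi\vv. \label{eq:gale}
\end{equation}

\textbf{\underline{\emph{2) Choosing the support}}}

We place the zeros of $\xt$ at the locations where $\h$ is smallest. Let $I_*$ consist of $T^c$ and of the $2d-(n-k)$ indices in $T$ with the smallest $\h_i$. These make up a fraction $\Phi(\theta)+o(1)$ of $T$. The mean of $\frac1n\sum_{i\in I_*}\h_i$ therefore tends to $\beta\int_{-\infty}^\theta x\phi(x)dx=-\beta\phi(\theta)$. This average is a minimum of linear functions of $\h$, each of which is $n^{-1/2}$-Lipschitz. Hence, for a fixed small $\epsilon>0$, with overwhelming probability it is within $\epsilon$ of $-\beta\phi(\theta)$ and $\|\h\|_2\leq2\sqrt n$.

Condition on such an $\h$. Remove $L+M$ indices of $T$ from $I_*$ to obtain $I_0\supset T^c$, and let $I$, $\xi$, and $\q$ be given by Lemma \ref{lem:thin}, chosen as functions of $(B,\h)$. The sets $I$ and $I_*$ differ in at most $3\epsilon n$ indices, so the sums of $\h$ over them differ by at most $4\sqrt\epsilon\,n$. Consequently
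\begin{equation}
\q^T\h=-\sqrt d\,\big(t_*+O(\sqrt\epsilon)\big). \label{eq:qh}
\end{equation}
Here and in part 3) the constants in $O(\sqrt\epsilon)$ depend only on $\alpha$, $\beta$, and $\tau$.

Set $T'=I^c\subset T$. By (\ref{eq:gale}), the vector $\w=\h/\chi+\mu B\xi$ satisfies $A\w=\vv$ for every $\mu$, and by (\ref{eq:thin}) it has $\w_I\geq0$ for large $\mu$. So (\ref{eq:socp}) is feasible for $\xt=x_{mag}\1_{T'}$ as soon as $x_{mag}\geq\|\w\|_\infty$.

\textbf{\underline{\emph{3) A dual certificate}}}

Let $\z$ be the projection of $\q$ onto the orthogonal complement of the range of $B$. With overwhelming probability the smallest singular value of $B$ exceeds $1$, and then $\|\z-\q\|_2\leq\|B^T\q\|_2\leq e^{-c_0n}$.

Suppose that $A^T\uu=\z$, and let $\w$ be admissible for some $\xt\geq0$ supported in $T'$. Then $\w_I\geq0$, so $\q^T\w\geq0$. On the other hand, $\z^T\w=\uu^TA\w\leq\uu^T\vv+r\|\uu\|_2$. Subtracting gives
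\begin{equation}
e^{-c_0n}\|\w\|_2\geq(\q-\z)^T\w\geq-\uu^T\vv-r\|\uu\|_2. \label{eq:certificate}
\end{equation}
It remains to construct $\uu$ and to show that the right-hand side is bounded away from zero.

Set $t=-\z^T\h/\chi$ and $\bar\z=(\z,t)$. Then $\bar B^T\bar\z=0$, so $\bar\z$ lies in the range of $O$. The vector $\uu=\Sigma^{-1/2}O^T\bar\z$ satisfies $\bar A^T\uu=\bar\z$, that is,
\[
A^T\uu=\z,\qquad-\uu^T\vv=t.
\]
For a fixed unit vector ${\bf a}$, the variable $1/({\bf a}^T\Sigma^{-1}{\bf a})$ is chi-square with $(n+1)-m+1=d+2$ degrees of freedom \cite[Theorem 3.2.12]{Muirhead}. Since $O^T\bar\z$ is independent of $\Sigma$ and $\|\z\|_2\leq1$,
\[
\|\uu\|_2=\frac{\|\bar\z\|_2}{\chi'}\leq\frac{\sqrt{1+t^2}}{\chi'},
\]
where $\chi'$ is distributed as $\chi_{d+2}$. With overwhelming probability both $\chi$ and $\chi'$ are within $\epsilon\sqrt d$ of $\sqrt d$. Then (\ref{eq:qh}) gives $t=t_*+O(\sqrt\epsilon)$, and
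\[
-\uu^T\vv-r\|\uu\|_2\geq t_*-\tau\sqrt{\frac{1+t_*^2}{1-\alpha}}-O(\sqrt\epsilon)=t_*\Big(1-\frac\tau{\tau_*}\Big)-O(\sqrt\epsilon).
\]
We fix $\epsilon$ so small that the last expression is a positive constant. By (\ref{eq:certificate}), every $\w$ that is admissible for a vector supported in $T'$ has $\|\w\|_2\geq ce^{c_0n}$.

The negative part of such a $\w$ is long as well. Since $\alpha>\frac12$, Lemma \ref{lem:cone}(a) applies to $K_0$. With (\ref{eq:Aw}) it gives $c\|\w_+\|_2\leq\|A\w_+\|_2/\sqrt n\leq1+\tau+3\|\w_-\|_2$. Hence
\begin{equation}
\|\w\|_2\geq\|\w_-\|_2\geq e^{c_0n/2}. \label{eq:long}
\end{equation}

\textbf{\underline{\emph{4) Intermediate magnitudes}}}

Since $\alpha<\frac{1+\beta}2$, Lemma \ref{lem:cone}(b) gives a $\w^{(0)}\in K_1$ of norm at most $C$ that satisfies the norm constraint. It is admissible for $\xt^{(0)}=\w^{(0)}_-\in{\cal X}$. Let $\xt^{(1)}=x_{mag}\1_{T'}$ be the feasible instance from part 2). For $\nu\in[0,1]$ the instance $\xt^{(\nu)}=(1-\nu)\xt^{(0)}+\nu\xt^{(1)}$ is feasible by convexity. Write $\w(\nu)=\w_{socp+}(\xt^{(\nu)})$.

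The map $\nu\mapsto\w(\nu)$ is continuous. Indeed, the optimal value $\1^T\w(\nu)$ is a finite convex function on $[0,1]$, so it is bounded above and upper semicontinuous. Together with $\w(\nu)\geq-\xt^{(\nu)}$, this shows that the solutions are bounded. As $\nu'\to\nu$, any limit point of $\w(\nu')$ is admissible for $\xt^{(\nu)}$ and has objective at most $\1^T\w(\nu)$. By uniqueness it equals $\w(\nu)$.

Now $\|\w(0)_-\|_2\leq\|\xt^{(0)}\|_2\leq C$, while $\|\w(1)_-\|_2\geq e^{c_0n/2}$ by (\ref{eq:long}). So for each $S\in[C,e^{c_0n/2}]$ there is a $\nu$ with $\|\w(\nu)_-\|_2=S$. Take $\xt=\w(\nu)_-$. Since $0\leq\xt\leq\xt^{(\nu)}$, this vector belongs to ${\cal X}$. Its admissible set is contained in that of $\xt^{(\nu)}$ and still contains $\w(\nu)$. Hence $\w_{socp+}(\xt)=\w(\nu)$, and the solution of (\ref{eq:socp}) is
\[
\xt+\w(\nu)=\w(\nu)_+,
\]
which vanishes wherever $\xt$ is positive.

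We summarize the construction in the following theorem.

\begin{theorem}(Uniform error --- lower bound)
Let $A$ and $\vv$ be Gaussian as in Section \ref{sec:intro} and let $T$ be a fixed set of $k$ locations. Assume $\frac12<\alpha<\frac{1+\beta}2$ and $r=\tau\sigma\sqrt n$ with $0\leq\tau<\tau_*$, where $\tau_*$ is given by (\ref{eq:taustar}). There are constants $c,C>0$, depending only on $\alpha$, $\beta$, and $\tau$, such that the following hold with probability $1-O(n^{-1/3})$.
\begin{enumerate}
\item[(a)] There is a set $T'\subset T$ such that (\ref{eq:socp}) is feasible for $\xt=x_{mag}\1_{T'}$ whenever $x_{mag}$ is sufficiently large. For any $x_{mag}\geq0$, every feasible point $\x$ satisfies $\|\x-\xt\|_2\geq e^{cn}\sigma$.
\item[(b)] For every $S\in[C\sigma,e^{cn}\sigma]$ there is an $\xt\in{\cal X}$ with $\|\xt\|_2=S$ for which (\ref{eq:socp}) is feasible and its solution vanishes on the support of $\xt$. In particular, $\|\w_{socp+}(\xt)\|_2\geq\|\xt\|_2$.
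\end{enumerate}
The set $T'$ and the vectors $\xt$ depend on $A$ and $\vv$. If also $\alpha>\alpha_w^+$, then $e^{cn}\sigma\leq{\cal E}\leq Ce^n\sigma$ with probability $1-O(n^{-1/3})$.
\label{thm:main}
\end{theorem}
\begin{proof}
Parts 1), 2), and 3) prove (a), and part 4) proves (b). The event of Lemma \ref{lem:thin} fails with probability $O(n^{-1/3})$, and all other events that we used have overwhelming probability. The last statement combines (a) with Theorem \ref{thm:upper}.
\end{proof}

\noindent\textbf{Remark:} Every admissible $\w$ satisfies $\w_-\leq\xt$. By (\ref{eq:long}), the feasibility breaking point of the support $T'$ is therefore finite but exponentially large. No value of $x_{mag}$ gives an accurate answer on this support.

\subsubsection{Consequences} \label{sec:consequences}

\textbf{\underline{\emph{1) The radius $r^{(opt)}$}}}

The radius in (\ref{eq:ropt}) corresponds to $\tau^2=\alpha-\alpha_w^+$. Suppose that $\alpha_w^+(\beta)>\frac12$, which means that $\beta$ exceeds approximately $0.279$. The point $(\alpha_w^+,\beta)$ then lies inside the strip (\ref{eq:strip}), where $\tau_*$ is positive and continuous. Theorem \ref{thm:main} therefore applies to $r^{(opt)}$ for all $\alpha$ in an interval with left endpoint $\alpha_w^+$.

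For example, take $\alpha=0.7$ and $\beta=0.5$. Then $\alpha_w^+\approx0.6956$, $\tau\approx0.066$, and $\tau_*\approx0.100$. The generic error (\ref{eq:ropt}) is about $12.6\sigma$, whereas the uniform error is $e^{\Theta(n)}\sigma$.

\textbf{\underline{\emph{2) Knowing the signs can hurt}}}

Drop the constraint $\x\geq0$ from (\ref{eq:socp}). Lemma \ref{lem:cone}(b) with $K=\R^n$ then gives a bounded error vector $\w^{(0)}$ that is feasible for every $\xt\in{\cal X}$. With $\psi(\w)=\1_T^T\w+\|\w_{T^c}\|_1$, any optimal error vector satisfies
\[
\psi(\w)\leq\|\xt+\w\|_1-\|\xt\|_1\leq\|\w^{(0)}\|_1.
\]
The derivation of (\ref{eq:compare}) goes through with $\psi(\w)$ in place of $\1^T\w$ and with $\{\psi\leq0\}$ in place of $K_2$. The inequality $\g^T\w\leq\g^T\w-\lambda\psi(\w)$ bounds the width of this cone. It follows that, for every $\tau\geq0$, the uniform error without sign constraints is $O(\sigma)$ with overwhelming probability, provided
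\[
\alpha>\min_{\lambda\geq0}\left(\beta(1+\lambda^2)+2(1-\beta)E(g-\lambda)_+^2\right).
\]
For $\beta=0.2$ the right-hand side is about $0.511$. The pair $\alpha=0.55$, $\beta=0.2$ also lies in the strip, with $\tau_*\approx0.047$. For this pair and any $\tau<\tau_*$, adding the correct sign constraints raises the uniform error from $O(\sigma)$ to $e^{\Theta(n)}\sigma$.

\textbf{\underline{\emph{3) Vectors chosen before the noise}}}

The dependence on $\vv$ was needed only to overcome a radius of order $\sqrt n$. For $r=0$ it can be removed.

\begin{theorem}
Let $A$ and $\vv$ be Gaussian as in Section \ref{sec:intro}, let $\frac12<\alpha<\frac{1+\beta}2$, and let $r=0$. With probability $1-O(n^{-1/3})$ over $A$ there is a vector $\xt=x_{mag}\1_{T'}$, $T'\subset T$, with the following property. With probability at least $\frac12-\frac2n$ over $\vv$, problem (\ref{eq:socp}) is feasible and all of its feasible points satisfy $\|\x-\xt\|_2\geq e^{cn}\sigma$.
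\label{thm:oblivious}
\end{theorem}
\begin{proof}
Couple $B$ with $A$ so that the range of $B$ is $\ker A$ and $\vv$ is independent of $(A,B)$. Apply Lemma \ref{lem:thin} with a small $\epsilon$, $\h=0$, and a deterministic $I_0\supset T^c$, and set $T'=I^c$. For every $\vv$, adding a large multiple of $B\xi$ to a solution of $A\w=\vv$ makes $\w_I\geq0$. So we can choose $x_{mag}$, depending only on $(A,B)$, for which (\ref{eq:socp}) is feasible with conditional probability at least $1-1/n$.

Define $\z$ as in the derivation of (\ref{eq:certificate}) and let $\uu$ solve $A^T\uu=\z$. Then $\uu$ is independent of $\vv$, and $\|\uu\|_2\geq\|\z\|_2/\|A\|\geq1/(6\sqrt n)$. With conditional probability at least $\frac12-\frac1n$ we have $-\uu^T\vv\geq\|\uu\|_2/n$. On this event (\ref{eq:certificate}) gives $\|\w\|_2\geq e^{c_0n}/(6n^{3/2})$ for every admissible $\w$.
\end{proof}

\section{Discussion}
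\label{sec:discuss}

In this paper we asked whether the problem dependent guarantees of \cite{PrDep} for the signed SOCP extend to all vectors supported in a given set at once. Below the threshold and outside the closure of the strip $\frac12<\alpha<\frac{1+\beta}2$, the error remains $O(\sigma)$ for every radius $\tau\sigma\sqrt n$. Inside the strip, and for $\tau<\tau_*$, feasibility does not certify accuracy and the worst error is exponential in $n$. Any $\tau>\sqrt{\alpha-1/2}$ restores a uniform $O(\sigma)$ bound, even though such a radius can still be well under the norm of the noise.

Several questions remain open. We have not determined the constant in the exponent, the behavior on the two boundary lines, or what happens in the strip for $\tau_*\leq\tau\leq\sqrt{\alpha-1/2}$. Our value of $\tau_*$ comes from a simple rule for placing the zeros of $\xt$, and we do not expect it to be optimal. Of the two signed examples with $\alpha=0.7$ plotted in \cite{PrDep}, the one with $\rho=2$ has a bounded uniform error by Theorem \ref{thm:upper}, while the one with $\rho=3$ lies in the undecided range. It would also be interesting to know how large the error can be when $\tau>0$ and $\xt$ may depend on $A$ but not on $\vv$.

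\end{document}
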